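# Full replica symmetry breaking at low temperature in generalized Sherrington–Kirkpatrick glasses, with or without reflection symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sherrington–Kirkpatrick model in which the Ising spin is replaced by an arbitrary finite, non-scalar diagonal operator $\hat U$. For every such operator we prove full replica symmetry breaking at all sufficiently low temperatures $T$. The Parisi measure has a smooth positive density from its smallest overlap up to within $O(T)$ of the self-overlap, and the mass of this continuous part stays bounded below as $T\to0$. For two-valued operators whose weights satisfy an explicit bound, including the axial quadrupolar glass, the order parameter $q(x)$ has no jump at any temperature. The quadrupolar glass is fully broken whenever it has no stable replica-symmetric solution. We also give a two-valued model, outside that bound and not traceless, in which $q(x)$ does jump.

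## I. Introduction

For the Sherrington–Kirkpatrick (SK) model [1], Parisi's continuous order parameter $q(x)$ [2] is now rigorously established. Auffinger, Chen and Zeng [3] proved that infinitely many steps of replica symmetry breaking (RSB) are needed at zero temperature. Zhou [4] proved full RSB (FRSB), meaning that the support of the Parisi measure contains an interval, near the critical point. Lopatto determined the form of the measure at every positive temperature, without [5] and with [6] a uniform field, and H.-B. Chen [7] treated zero temperature. All these results concern Ising spins.

The generalized SK (GSK) model puts a diagonal operator $\hat U$ in place of the spin. It has *reflection symmetry* if $\operatorname{Tr}\hat U^{2k+1}=0$ for all $k\ge0$. Replica calculations give SK-like behaviour in that case [8]. The standard example without the symmetry is the axial quadrupole $\hat Q$, with eigenvalues $(-2,1,1)$.

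The Potts glass [9] suggested the conjecture, recorded in [10], that without reflection symmetry there is no continuous $q(x)$, so that FRSB cannot start where the replica-symmetric (RS) solution loses stability. Schelkacheva, Tareyeva and Chtchelkatchev nevertheless found FRSB solutions of a truncated expansion near the transition, first for weak asymmetry [11] and then in general [10]. The solution of [10] has a jump next to its continuous part, and that paper asks whether the jump belongs to the model or to the approximation. On the rigorous side, Panchenko [12] proved the Parisi formula for GSK models. We know of no earlier proof of FRSB for these models beyond Ising spins.

We work with the exact Parisi formula, and "order parameter" always means its optimizer. We prove three results.

* Every finite non-scalar $\hat U$ gives FRSB at all sufficiently low temperatures. There $q(x)$ has no jump for $x<x_*$, where $x_*>0$ does not depend on temperature (Theorem 1).
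* For two-valued operators with a bounded bias, $q(x)$ has no jump at any temperature. This includes $\hat Q$, for which the conjecture therefore fails (Theorem 2).
* Near a continuous transition, the sign of one explicit number, when it is nonzero, decides whether the breaking is full or one-step. One-step breaking occurs in a two-valued model that is not traceless (Theorem 3).

The proofs build on Lopatto's work. We quote one shape estimate from [5], and our Lemma 4 is a time-independent, low-regularity form of the covariance identity found there. That identity needs an even Ising profile, which a GSK model does not have. Two new steps bridge this. First, a moving frame turns the asymmetry of the extreme eigenvalues into a field, and self-consistency forces this field to be small compared with the cavity noise. Second, we rescale a hypothetical gap in the support. The conditions that hold inside a gap give enough compactness to pass to a limit in which the intermediate eigenvalues disappear.

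## II. The GSK model and its glass state

### A. Free energy and main result

Let $\nu$ be a probability measure on $\mathbb R$ whose support is finite and has at least two points. For an operator, $\nu$ is the distribution of its eigenvalues. With $\beta=1/T$ and independent standard Gaussian $g_{ij}$, put
$$Z_N=\int\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}s_is_j\Big)\prod_i\nu(ds_i).$$
Multiplying $\hat U$ by a nonzero constant only changes the units of $T$ and $q$. We therefore assume that the extreme values of $s$ are $-1-c$ and $1-c$, with $c\ge0$.

Let $D_\pm$ be the extreme values of $s^2$. For $D\in[D_-,D_+]$, a probability measure $\mu$ on $[0,D]$ and $\lambda\in\mathbb R$, set $\gamma(q)=\beta\mu([0,q))$ and solve
$$\dot\phi+\tfrac12(\phi''+\gamma\phi'^2)=0,\qquad \phi(D,y)=\frac1\beta\log\int e^{\beta(ys+\lambda s^2)}\nu(ds).\tag{1}$$
Dots denote derivatives in $q$ and primes derivatives in $y$. Define
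$$\mathcal P(D,\mu,\lambda)=\phi(0,0)-\lambda D-\frac12\int_0^Dq\gamma(q)\,dq,\qquad f(D)=\inf_{\mu,\lambda}\mathcal P .$$
Panchenko's formula [12, Theorem 2] states that $(\beta N)^{-1}\mathbb E\log Z_N\to\sup_Df(D)$.

We call $(D,\mu)$ an *equilibrium pair* if $D$ maximizes $f$ and $(\mu,\lambda)$ attains $f(D)$ for some $\lambda$. The order parameter is $q(x)=\inf\{q:\mu([0,q])\ge x\}$. Its plateaus are the atoms of $\mu$, and its jumps are the gaps of $\operatorname{supp}\mu$. We write $q_0=\min\operatorname{supp}\mu$.

**Theorem 1.** *For every $\nu$ as above there are $T_*,x_*,K>0$ with the following property. For $T\le T_*$ and every equilibrium pair there is $q_1>q_0$ such that $\mu$ has a smooth, strictly positive density on $(q_0,q_1)$, and*
$$D-q_0\ge1/K,\qquad D-q_1\le KT,\qquad \mu(\{q_0\})\le KT,\qquad \mu([0,q_1))\ge x_* .$$
*If $c>0$, then also $q_0\ge1/K$ and $\mu(\{q_0\})>0$.*

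### B. Stationarity conditions

We use the standard calculus of Eq. (1) [13–15]. Its proofs require only that the terminal function have positive second derivative and bounded derivatives of all positive orders. The solution inherits these properties, obeys the comparison principle, and depends continuously on the parameters. Moreover,
$$\phi(q,y)=\sup_\alpha\mathbb E\Big[\phi\Big(D,\,y+\int_q^D\gamma\alpha\,dr+W_D-W_q\Big)-\frac12\int_q^D\gamma\alpha^2dr\Big],\tag{2}$$
where $W$ is a Brownian motion and $\alpha$ is bounded and adapted. The optimal control is $\phi'(r,X_r)$, where $dX=\gamma\phi'\,dq+dW$. With $C=\phi''$, along $X$ we have
$$d\phi'=C\,dW,\qquad dC=-\gamma C^2dq+C'dW,\qquad dC'=-3\gamma CC'dq+C''dW.\tag{3}$$
In particular $C+\beta\phi'^2$ is a submartingale, so $C+\beta\phi'^2\le\beta D_+$.

Start $X$ at $X_0=0$, evaluate functions at $(q,X_q)$, and put
$$\Gamma=\mathbb E\phi'^2,\qquad I=\mathbb E(C'^2-2\gamma C^3),\qquad J=\mathbb E(C''^2-12\gamma CC'^2+6\gamma^2C^4).$$
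Itô's formula gives
$$\dot\Gamma=\mathbb EC^2,\qquad d\dot\Gamma=I\,dq,\qquad dI=J\,dq-2\,\mathbb EC^3\,d\gamma.\tag{4}$$

By (2), $\mathcal P$ is jointly convex in $(\mu,\lambda)$. Its first variation is
$$(\mathbb E\langle s^2\rangle-D)\,\delta\lambda+\frac\beta2\int\mathcal O\,d(\delta\mu),\qquad \mathcal O(q)=\int_q^D(\Gamma(r)-r)\,dr,$$
where $\langle\cdot\rangle$ is the single-site average in (1) at $y=X_D$. So $(\mu,\lambda)$ is a minimizer exactly when
$$\mathbb E\langle s^2\rangle=D,\qquad \operatorname{supp}\mu\subset\operatorname{argmin}\mathcal O.\tag{5}$$
In that case $D-\Gamma(D)=\mathbb EC_D/\beta>0$, so $D\notin\operatorname{supp}\mu$, and
$$\Gamma(q)=q,\qquad\dot\Gamma(q)\le1\qquad\text{on }\operatorname{supp}\mu.\tag{6}$$
We call $(D,\mu)$ *stationary* if (5) holds with $\lambda=0$.

**Lemma 1.** *Equilibrium pairs exist and are stationary. For $D_-<D<D_+$ the minimizer $(\mu,\lambda)$ is unique, it is continuous in $(D,\beta)$, and $df/dD=-\lambda$.*

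*Proof.* If $D_-=D_+$, then $\mathcal P$ does not depend on $\lambda$ and the claim is immediate. Otherwise, for interior $D$, $\mathcal P\to\infty$ as $|\lambda|\to\infty$, uniformly in $\mu$. Hence a minimizer exists.

For uniqueness we follow [13]. Take two minimizers and the optimal control $\alpha$ of their midpoint. Equality in the convexity of (2) forces
$$s\int(\gamma_1-\gamma_0)\alpha\,dq+(\lambda_1-\lambda_0)s^2$$
to be almost surely independent of $s$. The integral is then deterministic. By (3) its variance is $\int\big(\int_q^D(\gamma_1-\gamma_0)\big)^2\,\mathbb EC_q^2\,dq$. Hence $\gamma_1=\gamma_0$, and then $\lambda_1=\lambda_0$. Continuity follows by compactness.

Where $\gamma=\beta$, the function $e^{\beta\phi}$ solves the backward heat equation. If $\operatorname{supp}\mu\subset[0,D+\delta]$, this gives
$$\mathcal P(D+\delta,\mu,\lambda-\beta\delta/2)=\mathcal P(D,\mu,\lambda)-\lambda\delta+\beta\delta^2/4.\tag{7}$$
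For minimizers, $D-\max\operatorname{supp}\mu\ge D-\Gamma(D)$, which is locally bounded away from zero. We may thus apply (7) in both directions between two nearby values of $D$. This gives $df/dD=-\lambda$.

It remains to exclude the endpoints. The first equation in (5) and tightness of $X_D$ show that $\lambda(D)\to\pm\infty$ as $D\to D_\pm$. Dilate $\mu$ to an interval $[0,D_1]$, and use the comparison principle with $0\le\phi''+\gamma\phi'^2\le\beta D_+$. This gives
$$f(D_1)\le f(D)-\lambda(D)(D_1-D)+K_\beta|D_1-D|.$$
So $f$ attains its maximum, and does so only in the interior. ∎

For a stationary pair, integration by parts and (6) give $\int_0^D\gamma\,d(\Gamma-q)=\beta(\Gamma(D)-D)=-\mathbb EC_D$. By (3), $\mathbb EC_{q_0}=\mathbb EC_D+\int\gamma\,d\Gamma$. Therefore
$$\chi:=\int_0^D\gamma\,dq=\mathbb EC_{q_0}\le1,\qquad\text{and hence}\qquad\gamma(q+)\le\frac1{D-q}.\tag{8}$$
The bound $\chi\le1$ follows from $\mathbb EC_{q_0}^2\le1$.

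The next lemma is the gap-exclusion scheme of [4–6]. Call $q\in(q_0,D)$ a *test point* if $I(q)=0$ and $\dot\Gamma(q)\ge1$.

**Lemma 2.** *Let $(D,\mu)$ be stationary and $q_0<q_1\in\operatorname{supp}\mu$. Suppose $J>0$ at all test points in $(q_0,q_1)$. Then every point of $(q_0,q_1]$ is a test point, and $\mu$ has a smooth positive density on $(q_0,q_1)$. If $q_0>0$, then $\mu(\{q_0\})>0$.*

*Proof.* By (6), on a gap $\dot\Gamma$ has mean $1$ and is at most $1$ at both ends. It therefore has an interior maximum, which is a test point with $J\le0$. So $[q_0,q_1]$ contains no gap.

Thus $\Gamma(q)=q$ on this interval, and (4) gives $\gamma=\mathbb EC'^2/(2\mathbb EC^3)$ on $(q_0,q_1]$. By Itô's formula, the $q$-derivative of any polynomial moment of the derivatives of $\phi$ is affine in $\gamma$, with such moments as coefficients. By induction, $\gamma$ is smooth on $(q_0,q_1)$. Then (4) gives $\dot\gamma=J/(2\mathbb EC^3)>0$. If $q_0>0$, then $X_{q_0}$ has a positive density and $C'\not\equiv0$, so $\gamma(q_0+)>0$. ∎

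### C. Turning the asymmetry into a field

Fix a stationary pair and a shift $y_0$. Let $v$ and $u$ solve the differential equation in (1), with the same $\gamma$ and with terminal values
$$v(D,y)=\frac1\beta\log\int e^{\beta(y-y_0)(s+c)}\nu(ds),\qquad u(D,y)=\frac1\beta\log\cosh\beta y .$$
Substitution shows that
$$\phi(q,y)=v\Big(q,\,y+y_0-c\int_q^D\gamma\Big)-cy+\frac{c^2}2\int_q^D\gamma .$$
Put $B=v'$, so that $|B|\le1$. The process $Y_q=X_q+y_0-c\int_q^D\gamma$ satisfies
$$dY=\gamma B\,dq+dW,\qquad Y_0=h:=y_0-c\chi .$$
From now on $C=v''$, and functions are evaluated along $Y$. The formulas for $\dot\Gamma,I,J$ are unchanged, while $\Gamma=\mathbb E(B-c)^2$.

Let $M=v'(0,h)=\mathbb EB$. The variable $Y_{q_0}$ is Gaussian with variance $q_0$, so $\operatorname{Var}B_{q_0}\ge q_0(\mathbb EC_{q_0})^2$. By (6) and (8), $(M-c)^2\le q_0(1-\chi^2)$. Multiplying by $\chi^2$ gives the bound that will control the field:
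$$\chi^2(M-c)^2\le q_0/4.\tag{9}$$

Let $g_t$ be the centred Gaussian density of variance $t$. Along a Brownian path, $dv=B\,dW-\frac12\gamma B^2dq$, so the Girsanov exponent of $Y$ is $\int\gamma\,dv$. Integrating by parts, we find that $Y_q$ has density
$$p=e^{\gamma(q)v(q,\cdot)}w_v,\qquad w_v(y)=g_q(y-h)\,\mathbb E\exp\Big(-\beta\int_{[0,q)}v(r,\omega_r)\,\mu(dr)\Big),\tag{10}$$
where $\omega$ is a Brownian bridge from $h$ to $y$. Define $w_u$ by the same formula with $u$ in place of $v$.

### D. The key inequality

Let $U$ be an even, convex, nonconstant Lipschitz function. In this subsection $B=U'$ and $C=U''$. Put
$$z=-\frac{C'}{2C},\qquad R=z'-mC .$$
We write $U\in\mathcal B_m$ if $C\in H^2_{\rm loc}$, the set $\{C>0\}$ is an interval $(-L,L)$ with $L\le\infty$, and $R\sqrt C$ is nonnegative and nonincreasing on $(0,L)$. Then $z\ge mB\ge0$ on $(0,L)$, so $C$ decreases to $0$. It follows that $\mathcal B_m\subset\mathcal B_{m'}$ for $0\le m'\le m$.

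**Shape estimate** (Lopatto [5, Proposition 3.1], in our units). *For any $\mu$, and any $q$ with $m=\gamma(q+)>0$, the Ising solution $U=u(q,\cdot)$ satisfies $R\ge0$ and $(z^2+mC-2R)'\ge0$ on $[0,\infty)$.*

Since $(z^2+mC-2R)'=-2C^{-1/2}(R\sqrt C)'$, this gives $u(q,\cdot)\in\mathcal B_{\gamma(q)}$ for $q>q_0$.

Let $\mathcal W$ be the class of positive, even, log-concave functions $w$ for which $w''/w$ is a nondecreasing function on $(0,\infty)$. We write $P=-w'/w$, so that $w''/w=P^2-P'$. For $h=0$, the propagation argument in the next lemma is that of H.-B. Chen [7, Proposition 3.7].

**Lemma 3.** *The class $\mathcal W$ is closed under locally uniform convergence to a positive limit. If $h^2\le q_0/2$ and $q>q_0$, the even part of $w_u$ belongs to $\mathcal W$.*

*Proof.* Let $w_k\to w>0$. Testing $w_k''$ against bump functions shows that the monotone functions $w_k''/w_k$ are uniformly bounded on compact subsets of $(0,\infty)$. Helly's theorem proves the first claim.

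We may therefore replace $\mu$ in (10) by a finitely supported measure on $(q_0,q)$, keeping $u$ fixed. The even part of $w_u$ is then obtained from $e^{-y^2/2t}\cosh\theta y$, where $t>q_0$ and $\theta=h/t$, by Gaussian convolutions and by multiplications by $e^{-\delta u(r,\cdot)}$ with $\delta>0$.

For the initial function, $P=y/t-\theta\tanh\theta y$ and $1/t\ge2\theta^2$. On $y\ge0$ this gives $P'\ge\theta^2$, $P\ge\theta^2y$ and $P''\le2\theta^4y$. Hence $(P^2-P')'\ge0$.

Both operations preserve log-concavity. Multiplication adds to $w''/w$ the nondecreasing function $2\delta Pu'+\delta^2u'^2-\delta u''$. After convolution with $g_\tau$, the new value of $w''/w$ at $y$ is the mean of the old function under the density proportional to $w(r)e^{-r^2/2\tau}\cosh(ry/\tau)$ on $r>0$. These densities have monotone likelihood ratios, so the mean is nondecreasing in $y>0$. ∎

**Lemma 4.** *Let $m>0$, $U\in\mathcal B_m$, $w\in\mathcal W$ and $p=e^{mU}w$. Then*
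$$\int(C'^2-2mC^3)\,p=0\quad\Longrightarrow\quad\int(C''^2-12mCC'^2+6m^2C^4)\,p>0 .$$
*If $R\equiv0$, the first integral is negative.*

*Proof.* It suffices to integrate over $(0,L)$. Put $\rho=C^2p$, $a=mC$, $n=z-mB$, and
$$F=2z^2-a,\qquad G=(P^2-P')+2Pn+n^2+(z^2+a),$$
$$\Xi=z^2+a-2R,\qquad\Psi=z(P+n)+z^2-R .$$
The two integrands are $2\rho F$ and $\rho j$, where $j=4(F-R)^2-48az^2+6a^2$. We have
$$z'=R+a,\qquad a'=-2za,\qquad n'=R,\qquad\rho'=-(3z+P+n)\rho .$$
Expanding with these rules gives two identities, valid almost everywhere:
$$\rho\,(F+\Psi)=-(\rho z)',\tag{11}$$
$$\rho\,(j-FG-2\Xi\Psi)=\big(\rho\,[F(P+n)+z(11a-4z^2)]\big)'.\tag{12}$$
Neither involves a derivative of $R$.

*Monotonicity.* The functions $z,n,P$ are nonnegative and nondecreasing, and $(z^2+a)'=2zR\ge0$. So $F$ is strictly increasing, and each of the four terms of $G$ is nondecreasing. The hypothesis on $R\sqrt C$ says that $dR\le zR\,dy$. Hence $\Xi$ is nondecreasing and $\Psi$ is strictly increasing.

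*Boundary terms.* The function $\sqrt C\,e^{mU}$ has logarithmic derivative $-n\le0$, so $\rho\le KC^{3/2}w$. Away from $0$ we have $R+a\le KC^{-1/2}$. Thus $(z^2)'\le K(C^{-1/2})'$, and so $z^2\le KC^{-1/2}$. Consequently $\rho(1+z^2)\le KC$ is integrable, and
$$\rho(1+z^3)\le KC^{3/4},\qquad\rho(1+z^2)P\le KC|w'| .$$
Since $w'$ is locally bounded and integrable, the boundary terms in (11) and (12) vanish along a sequence tending to $L$. At $0+$ the boundary term in (11) vanishes, and the one in (12) equals $\rho(0)F(0)P(0+)\le0$.

*Conclusion.* By (11), $\int\rho\Psi=-\int\rho F$. If $R\equiv0$, then $\Psi>0$, which proves the last claim.

Now let $\int\rho F=0$. Then $\int\rho\Psi=0$, so $F$ and $\Psi$ change sign at some points $y_1$ and $y_2$. Integrating (12) gives
$$\int\rho j\ \ge\ \int\rho F\,(G-G(y_1))+2\int\rho\Psi\,(\Xi-\Xi(y_2)).$$
Both integrands on the right are nonnegative. If the first integral on the right vanished, $G$ would be constant, and so would $n$. That means $R\equiv0$, which contradicts $\int\rho F=0$. ∎

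### E. Building the solution at low temperature

In this subsection $(D,\mu)$ is an equilibrium pair, $y_0=0$, and $\beta$ is large. Constants $K$ do not depend on $\beta$. By the comparison principle,
$$|v-u|\le K/\beta.\tag{13}$$

**Lemma 5.** *For large $\beta$ we have $D-q_0\ge1/K$ and $h^2\le q_0/2$. If $c>0$, then $q_0\ge c^2/2$. On $[0,D/2]\times\mathbb R$, each positive-order $y$-derivative of $v$ and $u$ is bounded uniformly in $\beta$, and that of $v-u$ tends to zero uniformly.*

*Proof.* Freeze half of the spins at $-1-c$. Give each other spin the extreme value favoured by its field from the frozen half. This configuration shows that $\max f\ge1/K$ for large $\beta$. On the other hand $f(D)\le\mathcal P(D,\delta_D,0)\le K\sqrt D$. Hence $D\ge1/K$.

By (8), $\gamma\le K$ on $[0,3D/4]$. Also $|v'|,|u'|\le1$. Interior parabolic estimates, applied to the successively differentiated equation, bound all derivatives on $[0,D/2]$. Interpolation with (13) gives the claim about $v-u$.

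If $c=0$, then $h=0$. If $c>0$, then $h=-c\chi\le0$, so $M\le u'(0,h)+o(1)\le o(1)$. Thus $q_0\ge(M-c)^2\ge c^2/2$, and (9) gives $h^2\le q_0/2$.

Finally, suppose that $D-q_0\to0$ along a sequence $\beta\to\infty$. By (2),
$$-\beta^{-1}\log2\le u(q_0,y)-|y|-\chi/2\le\sqrt{D-q_0}.$$
With (13), this shows that $C(q_0,\cdot)\to2\delta_0$ weakly. The Gaussian density of $Y_{q_0}$ is bounded below near $0$. Hence $\mathbb EC_{q_0}^2\to\infty$, contradicting (6). ∎

We also need a lower bound on $C$. Over all exponential tilts of $\nu$, the ratio $\operatorname{Var}(s)/(1-\langle s+c\rangle^2)$ is at least some $\epsilon_0>0$, since it is continuous and positive and has positive limits at both ends. By (3), $C-\gamma_*(1-B^2)$ is a supermartingale after time $q$ whenever $\gamma_*\le\gamma(q+)$. Therefore, at time $q$,
$$C\ge\min\{\gamma(q+),\epsilon_0\beta\}\,(1-B^2).\tag{14}$$
The same bound holds for $u$.

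**Proposition 6.** *Take any sequence of equilibrium pairs with $\beta\to\infty$, and test points $q$ with $\mu([0,q))\to0$. Then $\mu([0,q])\to0$, and eventually $J(q)>0$.*

*Proof.* We may pass freely to subsequences. Put $\kappa=\max\{\gamma(q),1\}$, so that $\kappa/\beta\to0$.

**Case 1: $\kappa^2q\to0$.** Then $q\to0$. Lemma 5 forces $c=0$ and $h=0$, and (8) gives $\mu([0,q])\to0$.

By Lemma 5, the derivatives of $v(q,\cdot)$ and $u(q,\cdot)$ converge to those of a single even function. Also $Y_q\to0$ in probability. In the limit $C(0)\ge1$ and $C'(0)=0$. Hence $I=0$ forces $\gamma(q)\to0$, and so $J\to C''(0)^2$.

The limit belongs to $\mathcal B_0$. If $C''(0)=0$, then $R(0)=0$, so $R\equiv0$ and $C$ is constant. This contradicts $|B|\le1$.

**Case 2: $\kappa^2q\ge1/K$.** Replace $v(q,y)$ by $\kappa[v(q,y/\kappa)-v(q,0)]$, and do the same for $u$. Replace the density $p(y)$ of $Y_q$ by $p(y/\kappa)/p(0)$. We keep the same letters and put $m=\gamma(q)/\kappa\le1$. Now $u\in\mathcal B_m$ and $\sup|v-u|\to0$. Up to positive factors, $I$ and $J$ are the two integrals of Lemma 4, formed with $C=v''$.

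*Step 1: tails.* We claim that
$$|p'/p|\le K(1+|y|),\qquad p\le Ke^{|y|},\qquad|B-\tanh y|\le Ke^{-2|y|}.\tag{15}$$
Differentiating (10) bounds $|p'/p|$ by $2+|y|/(\kappa^2q)+|h|/q$, and $|h|/q\le K$ by Lemma 5.

By (10) and (13), $w_v/w_u\to1$ uniformly, because $\mu([0,q))\to0$. By Lemmas 3 and 5, the even part of $w_u$ is largest at $0$, so $w_u(y)\le2w_u(0)$. This gives the second bound.

For the third, suppose first that $\kappa>1$. Then (14) reads $C\ge1-B^2$, and likewise $u''\ge1-u'^2$. Hence $u\ge\log\cosh y$, and the minimum point of $v$ tends to $0$. Integrating $(\operatorname{artanh}B)'\ge1$ from that point gives the bound.

If $\kappa=1$, there is no rescaling. For large $\beta$ the terminal function satisfies $1-B(D,y)\le Ke^{-2y}$. Starting from $Y_q=y$, we have $Y_D\ge y-1+W_D-W_q$ by (8). Since $B$ is a martingale, $1-B(q,y)\le Ke^{-2y}$. The other tail is treated in the same way.

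*Step 2: a bound from $I=0$.* Let $\|\cdot\|$ be the norm of $L^2(p\,dy)$, and let $\Omega=1+y^2$. Write $C=(B-\tanh y)'+\operatorname{sech}^2y$ and integrate by parts. By (15), for every smooth $\psi$ with $\psi$ and $\psi'$ bounded,
$$\int\Omega^2C\psi\,p\le K\int e^{-3|y|/2}(|\psi|+|\psi'|)\,p.\tag{16}$$
Taking $\psi=1,C,C^2$ in turn gives
$$\int\Omega^2Cp\le K,\qquad\|\Omega C\|^2\le K(1+\|C'\|),\qquad\int\Omega^2C^3p\le K(1+\|C'\|^{3/2}).$$
But $I=0$ says that $\|C'\|^2=2m\int C^3p$. Hence $\|C'\|$, $\|\Omega C\|$ and $\int\Omega^2C^3p$ are all bounded.

By (15), $p$ is bounded below on compact sets, so $C$ is bounded there. Also by (15), the zero of $B$ stays in a compact set. Evaluating (14) at that zero gives $\min\{\gamma(q+),\epsilon_0\beta\}\le K\kappa$. Thus $\mu([0,q])\to0$.

*Step 3: a bound from $J\le0$.* Suppose $J\le0$ along a subsequence. Taking $\psi=C'^2$ in (16) gives
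$$\|C''\|^2\le12\int\Omega^2CC'^2p\le K(1+\|C''\|).$$
So both $\|C''\|$ and $\int\Omega^2CC'^2p$ are bounded. One more integration by parts gives
$$\int\Omega^{1/2}C'^2p\le K\|\Omega C\|\,(\|C'\|+\|C''\|)\le K.$$

Along a subsequence, $m\to m_\infty$, $v\to U$, and $p\to p_\infty>0$ locally uniformly. Moreover $C$ and $C'$ converge locally uniformly, and $C''$ converges weakly in $L^2_{\rm loc}$. By the weighted bounds, the integrals of $C^3p$, $C'^2p$ and $CC'^2p$ converge. The integrals of $C''^2p$ and $C^4p$ are lower semicontinuous. Hence the limit, with $C=U''$, satisfies
$$\int(C'^2-2m_\infty C^3)\,p_\infty=0,\qquad\int(C''^2-12m_\infty CC'^2+6m_\infty^2C^4)\,p_\infty\le0.\tag{17}$$
By (15), $\int C=2$. So $C$ is not constant, and the first relation forces $m_\infty>0$.

*Step 4: the limit satisfies the hypotheses of Lemma 4.* The function $U$ is also the limit of $u$, so it is even. The functions $u'$ are concave on $(0,\infty)$, so $u''\to C$ there. Thus $C$ is nonincreasing on $(0,\infty)$, and $\{C>0\}$ is an interval $(-L,L)$.

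The functions $-\frac12\log u''$ are convex, so their derivatives converge to $z$ locally uniformly on $(0,L)$. The functions $R\sqrt C$ formed from $u$ therefore converge as distributions to the one formed from $U$. Sign and monotonicity pass to the limit, so $U\in\mathcal B_{m_\infty}$.

Since $U$ is even, we may replace $p_\infty$ in (17) by its even part $e^{m_\infty U}w$. Since $w_v/w_u\to1$, the function $w$ is the limit of the rescaled and normalized even parts of $w_u$. By Lemma 3, $w\in\mathcal W$. Now (17) contradicts Lemma 4. ∎

*Proof of Theorem 1.* By Proposition 6, we can choose $x_1\in(0,1)$, and then $x_*>0$, so that at all sufficiently low temperatures every test point satisfies
$$\mu([0,q))\le x_1\ \Longrightarrow\ J(q)>0,\qquad\mu([0,q))<x_*\ \Longrightarrow\ \mu([0,q])<x_1 .$$
Let $q_1=q(x_1)$. By (8), $D-q_1\le T/x_1$. By Lemma 5, $q_1>q_0$ for small $T$.

The first implication allows us to apply Lemma 2, which gives the density and shows that $q_1$ is a test point. The second implication then gives $\mu([0,q_1))\ge x_*$. By (8), $\mu(\{q_0\})\le T/(D-q_0)$. The remaining claims follow from Lemmas 5 and 2. ∎

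## III. Discussion

Theorem 1 applies to every member of the family $\hat S+\eta\hat Q$ studied in [10], where $\hat S$ is the spin-one operator. For $\hat Q$ itself we can treat all temperatures.

### A. Two eigenvalues and the quadrupolar glass

For two values write $\nu(s)\propto e^{h_0(s+c)}$, where $s+c=\pm1$. The operator is traceless when $\tanh h_0=c$. The quadrupole is the traceless case $c=1/3$.

Let $\langle\cdot\rangle_{\rm RS}$ be the average over $\nu$ with weight $\exp(\beta\sqrt q\,Zs+\beta^2(D-q)s^2/2)$, where $Z$ is standard Gaussian. The RS equations and the de Almeida–Thouless stability condition [16] are
$$q=\mathbb E\langle s\rangle_{\rm RS}^2,\qquad D=\mathbb E\langle s^2\rangle_{\rm RS},\qquad\beta^2\,\mathbb E\big(\langle s^2\rangle_{\rm RS}-\langle s\rangle_{\rm RS}^2\big)^2\le1.\tag{18}$$

**Theorem 2.** *Let $\nu$ be two-valued with $c>0$ and $0\le h_0\le(3-\sqrt2)c$, and let $T>0$.*

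*(i) Every equilibrium measure is either one atom, or consists of atoms at two points $0<q_0<q_1$ together with a smooth positive density on $(q_0,q_1)$.*

*(ii) If $\nu$ is traceless and $c\le1/3$, the equilibrium pair is unique. Its measure is one atom if and only if (18) has a solution.*

Since $\operatorname{artanh}c\le(3-\sqrt2)c$ for $c\le7/8$, part (i) covers all asymmetric traceless two-valued operators in which the rarer eigenvalue has weight at least $1/16$. The Ising analogue of the criterion in (ii) is proved in [17]. After the reduction of Sec. II C, Theorem 2.3 of [6] offers another way to exclude gaps in (i) when $M\le c/2$.

*Proof.* Take $y_0=h_0/\beta$. Then $v-u$ is constant, $C\le\beta$, and $\beta h=h_0-c\beta\chi$. We first show that
$$h^2\le q_0/2\qquad\text{unless}\qquad h>0\ \text{ and }\ \beta\chi<1.\tag{19}$$
If $h\le0$, then $M\le0$ and $|h|\le c\chi\le\chi(c-M)$. If $h>0$ and $\beta\chi\ge1$, then $M\le\beta h\le(2-\sqrt2)c$, and so
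$$h\le(2-\sqrt2)c\chi\le\sqrt2\,\chi(c-M).$$
In both cases (9) gives (19).

If $\beta\chi<1$, then $\dot\Gamma\le\beta\mathbb EC\le\beta\chi<1$ on $[q_0,D]$. By (6), $\mu$ is then one atom.

(i) Suppose $\mu$ is not one atom, so that $h^2\le q_0/2$. Since $u$ is even, Lemmas 3 and 4 give $J>0$ at every test point. Apply Lemma 2 with $q_1=\max\operatorname{supp}\mu$.

If $q_0$ were $0$, then $h=0$ and $\Gamma(0)=c^2>0$, contradicting (6). At $q_1$, the function $u$ equals $\beta^{-1}\log\cosh\beta y$ up to a constant. Without an atom there, we would have $\gamma(q_1)=\beta$ and $R\equiv0$. Lemma 4 would give $I(q_1)<0$, whereas $q_1$ is a test point.

(ii) Consider any stationary pair. If $q_0=0$, then $M=c$ and $h>0$. By (19), $\mu=\delta_0$, and then $M=\tanh\beta h<\tanh h_0=c$, a contradiction. So $q_0>0$.

Translate both $\mu$ and $D$ by a small $\delta$, keeping $\lambda=0$. The functional changes by
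$$\big((g_{q_0+\delta}-g_{q_0})*u(q_0,\cdot)\big)(h)-\frac{\delta\chi}2=\frac{\delta^2}8\,\mathbb EC''_{q_0}+o(\delta^2).$$
We check that $\mathbb EC''_{q_0}<0$. If $h^2\le q_0$, the even part $\bar g$ of $g_{q_0}(\cdot-h)$ decreases on $(0,\infty)$, so $\mathbb EC''_{q_0}=-\int C'\bar g'<0$.

If $h^2>q_0$, then by (19) $\mu$ is one atom and $0<\beta h\le h_0\le\frac12\log2$. At $q_0$ we have
$$C''=\beta^3(-2+8B^2-6B^4)\le\beta^3(8\beta^2y^2-2),$$
and hence $\mathbb EC''_{q_0}\le\beta^3(16h_0^2-2)<0$.

So every critical point of $f$ is a strict local maximum. By Lemma 1, there is exactly one stationary pair.

If its measure is one atom, (5) and (6) give (18). Conversely, let $(q,D)$ solve (18), and take $\mu=\delta_q$, $\lambda=0$. The proof of (19) used only $\Gamma(q_0)=q_0$ and $\mathbb EC_{q_0}=\chi$, so it applies here. On $[0,q]$ we have $I\ge0$. On $(q,D]$, either $\dot\Gamma\le\beta\chi<1$, or Lemmas 3 and 4 give $I<0$. Hence $\dot\Gamma\le1$ everywhere, and $\mathcal O$ is convex with a minimum at $q$. The pair is stationary, and is therefore the equilibrium pair. ∎

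Both alternatives in (i) occur. The measure is one atom for $\beta<1$, since then $\beta\chi\le\beta^2<1$, and Theorem 1 gives FRSB for large $\beta$. For $\hat Q$, there is thus no one-step phase, and the jump found in [10] comes from the approximation.

### B. When the jump is intrinsic

Consider a sequence of equilibrium pairs for which $\beta$, $D$ and the weights of $\nu$ converge to positive limits, while $\operatorname{supp}\mu$ shrinks to a point $q$. Let $k_j$ be the cumulants of $s$ under the limiting average $\langle\cdot\rangle_{\rm RS}$, and put
$$\tilde x=\frac{\mathbb Ek_3^2}{2\,\mathbb Ek_2^3},\qquad\mathcal J=\mathbb E\big(k_4^2-12\tilde x\,k_2k_3^2+6\tilde x^2k_2^4\big).$$
The number $\tilde x$ plays the role of the breaking point $B_4/B_3$ of [10].

**Theorem 3.** *Far enough along such a sequence, $\operatorname{supp}\mu$ is connected if $\mathcal J>0$, and has at most two points if $\mathcal J<0$. For two-valued spins with $c=3/8$, and each $\beta$ slightly above $64/55$, there are weights, not traceless, for which the equilibrium measure consists of exactly two atoms.*

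*Proof.* On the convex hull of the support, the joint moments of $C,C',C''$ converge uniformly to those of $\beta k_2,\beta^2k_3,\beta^3k_4$. Fix a small $\epsilon>0$. Eventually, on this hull, $I>0$ where $\gamma/\beta<\tilde x-\epsilon$, and $I<0$ where $\gamma/\beta>\tilde x+\epsilon$. In between, $J$ has the sign of $\mathcal J$.

If $\mathcal J>0$, apply Lemma 2. If $\mathcal J<0$, then by (4) $\dot\Gamma$ first increases strictly and then decreases strictly, with either part possibly empty. Given three support points, (6) would make the mean of $\dot\Gamma$ equal to $1$ on both intervals between them, with $\dot\Gamma\le1$ at the middle point. This is impossible.

For the example fix $D=1-c^2$. Since $s^2=D-2cs$, the constraint in (5) says that $M=c$, and $\lambda$ merely shifts $h_0$. For each $\beta$, choose $h_0$ so that the minimizing $\lambda$ is zero. The resulting pair is stationary.

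We have $\partial_\lambda^2\mathcal P=4c^2u''(0,h)\le4c^2\beta$. At any critical point $D_1$ of $f$, Eq. (7) therefore gives, for small $\delta$,
$$f(D_1+\delta)\le f(D_1)+(2c^2\beta^2-1)\,\beta\delta^2/4 .$$
Near $\beta_c=1/(1-c^2)=64/55$ we have $2c^2\beta^2<1$. So the critical point is unique, and our pair is the equilibrium pair.

At $\beta_c$ try $\mu=\delta_0$, with $\beta h=b:=\operatorname{artanh}c$. Then $\Gamma(0)=0$ and $\dot\Gamma(0)=1$. By (10), $I(q)$ is a positive multiple of
$$\mathbb E\big[\operatorname{sech}^3\zeta\,(3\tanh^2\zeta-1)\big],\qquad\zeta\sim N(b,t),\quad t=\beta^2q.$$
This is negative for every $t$. For $t<b^2$, the two factors are oppositely monotone in $|\zeta|$, and $\mathbb E\tanh^2\zeta\le2b^2<1/3$. For $t\ge b^2$, the integrand is $(\psi''-\psi)/4$ with $\psi=\operatorname{sech}^3$, and $\mathbb E\psi''(\zeta)\le0$ by the integration by parts used in Theorem 2(ii).

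Thus $0$ is the only minimizer of $\mathcal O$, and $\delta_0$ is optimal. By continuity, the support shrinks to $0$ as $\beta\downarrow\beta_c$. The weights are not traceless, because $h_0\to b+c\beta_c\chi>b$.

For $\beta>\beta_c$ the measure is not one atom. An atom at $0$ would give $\dot\Gamma(0)>1$. An atom at $q_0>0$ would give $q_0=\operatorname{Var}B_{q_0}<q_0\,\mathbb EC_{q_0}^2\le q_0$, by the Gaussian Poincaré inequality.

Finally, $k_3^2/k_2^3=36/55$ and $k_4/k_2^2=-74/55$. Hence $\tilde x=18/55$ and $\mathcal J=-\frac{356}{3025}k_2^4<0$. So there are exactly two atoms. ∎

## IV. Conclusions

Reflection symmetry is not needed for full replica symmetry breaking. Every GSK model with a fixed finite non-scalar operator has it at sufficiently low temperature. In the quadrupolar glass it holds whenever there is no stable RS solution, and $q(x)$ then consists of two plateaus joined continuously. A jump is nevertheless possible for pair interactions, so Theorem 2(i) does not extend to all weights.

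Three questions remain open here. For three or more eigenvalues we have not excluded low-temperature jumps at $x\ge x_*$. We have not proved that the RS region of the quadrupolar glass is a single half-line $T\ge T_c$, although [10] reports a transition at $T_c\approx1.37$ in the units of $\hat Q$. Nor do we know whether a traceless operator can produce a jump.
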